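\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\sh}{\widehat{s}}
\newcommand{\st}{\widetilde{s}}
\newcommand{\slo}{\underline{s}}
\newcommand{\shi}{\overline{s}}
\newcommand{\wH}{\overline{w}}
\newcommand{\wG}{\underline{w}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Confirmation Bias and Lies About Irrelevant Topics\\ in Competitive Information Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an information source can gain by lying about a fact that it does not care about and that the whole public innately has right. We add such side topics to the zero-sum game of Mao, Akyol and Hovakimyan, keeping its centrality-weighted objective and its linear confirmation bias, now measured in $l_1$ distance over all topics. Under the corresponding parameter bounds, we solve the game on every network. At most one source lies, and an explicit inequality decides whether it does. The liar is the source that the public favors. It is extreme on the main topic and must randomize the direction of its lie, while its rival tells the truth. When the public leans far enough to one side, arbitrarily weak bias produces the largest admissible lie. A lie that the rival sees in advance is useless in a homogeneous society, but it pays in an irregular network with positive centralities whose members strongly favor the liar.
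\end{abstract}

\section{Introduction}
In the classical models of opinion formation, individuals average what they hear from their neighbors \cite{degroot}, possibly together with an innate opinion \cite{fj}. These models extend to several topics, which may be coupled through logical constraints \cite{parsegov} or through a distance that determines who is listened to \cite{nedic}. The second coupling expresses confirmation bias (CB): a source loses influence over an individual when the two disagree.

Mao, Akyol and Hovakimyan \cite{mah}, using the dynamics of \cite{mba}, studied two sources that pull a network with CB toward opposite ends of one topic. Their zero-sum game has a unique Nash equilibrium. It is pure, and at most one source leaves its extreme position. In that game, a source can adapt to CB only by moderating its message.

Real sources also speak about matters in which they have no stake. Suppose that every individual is innately correct about such a matter. A source that lies about it moves away from its audience and loses influence, so CB appears to enforce honesty. However, the audience partly adopts the lie, and thereby also moves away from the truthful rival. We determine exactly when this second effect prevails.

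Several earlier works are related. Strategic misreporting in opinion networks is studied in \cite{jalan,ebrahimi}, and competitive control of Friedkin--Johnsen networks in \cite{gentil}. There, the players act on the opinions that enter their objectives. Gallo and Langtry \cite{gallo} study how CB affects the ideologies of audience-seeking media. Amini et al.\ \cite{amini} study a zero-sum game in which misinformation is a separate action with postulated effects. The idea that a false belief may be spread in order to discredit another source appears in Szeidl and Szucs \cite{szeidl}, where the false belief concerns that source's motives. The pattern in which a stronger player evades and a weaker one imitates is known from Aragones and Palfrey \cite{aragones} and B\"ottcher et al.\ \cite{bottcher}. In our setting, the sources have identical capabilities, and the lie says nothing about the rival or the contested topic. To our knowledge, this question has not been studied.

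We add side topics to the game of \cite{mah} and solve the resulting game on every network, for linear CB in the $l_1$ distance and under the parameter bounds of Assumption~\ref{asm}. The cost function is in general not convex--concave, and it depends on where each individual ends up relative to each message. We show that its value is nevertheless that of a scalar game, in which a lie acts as a position beyond the end of the opinion interval. This yields the optimal strategies (Theorem~\ref{thm:ne}) and a necessary and sufficient condition for lying (Theorem~\ref{thm:threshold}). Under that condition, the game has no pure equilibrium. Two further results concern special populations: they treat lies that the rival sees in advance (Theorem~\ref{thm:announce}), and nonlinear bias with other distances (Theorem~\ref{thm:robust}).

Section II describes the model and Section III the game. Section IV gives the equilibrium. Section V examines the roles of CB, innate opinions and topology. Section VI contains examples, and Section VII concludes. The proofs are in the appendices.

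\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the $l_1$ norm, $\mathbf 1$ for the all-ones vector, $\e$ for the first coordinate vector of $\mathbb R^m$, and $z_+=\max\{z,0\}$. Subscripts $G$ and $H$ denote partial derivatives. The individuals form the set $\mathbb V=\{1,\dots,n\}$. The influence of $j$ on $i$ is $w_{ij}\ge0$. We put $W=[w_{ij}]$, $d_i=\sum_j w_{ij}$ and $\|W\|_\infty=\max_i d_i$. The network is \emph{regular} if all $d_i$ are equal, and \emph{irregular} otherwise.

Let $\lambda\le\|W\|_\infty$ be the spectral radius of $W$. By the Perron--Frobenius theorem, we can fix a centrality vector $c$ with
\[
W^\top c=\lambda c,\qquad c\ge0,\qquad c^\top\mathbf 1=1.
\]

\subsection{Opinion Dynamics}
There is one main topic and there are $m\ge1$ side topics. Opinions evolve according to
\begin{subequations}\label{dyn}
\begin{align}
x_i(k+1)&=\alpha_i(k)s_i+\sum_j w_{ij}x_j(k)+\wH_i(k)h+\wG_i(k)g,\\
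y_i(k+1)&=\sum_j w_{ij}y_j(k)+\wH_i(k)b+\wG_i(k)a.\label{dyny}
\end{align}
\end{subequations}
The terms have the following meaning.
\begin{enumerate}
\item $x_i\in[0,1]$ is the opinion of $i$ on the main topic, and $s_i\in[0,1]$ is her innate opinion. We put $\slo=\min_i s_i$ and $\shi=\max_i s_i$.
\item $y_i\in\mathbb Y\triangleq\{y\in\mathbb R^m:\|y\|\le\rho\}$, with $\rho>0$, is her opinion on the side topics. The truth is $0$. It is also everyone's innate opinion, so no innate term appears in \eqref{dyny}.
\item As in \cite{mah}, the sources are called Georgia and Hank. Georgia broadcasts $(g,a)\in[0,\slo]\times\mathbb Y$, and Hank broadcasts $(h,b)\in[\shi,1]\times\mathbb Y$. Georgia \emph{lies} if $a\ne0$, and Hank lies if $b\neq0$.
\item The weights of the sources express CB:
\begin{equation}\label{weights}
\wH_i=\beta-\gamma\big(|x_i-h|+\|y_i-b\|\big),\qquad
\wG_i=\beta-\gamma\big(|x_i-g|+\|y_i-a\|\big).
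\end{equation}
\item The remaining weight is $\alpha_i=1-d_i-\wH_i-\wG_i$.
\end{enumerate}
The opinion space has diameter $\Delta\triangleq1+2\rho$. The following assumption is in force throughout.

\begin{asm}\label{asm}
$\beta\ge\gamma\Delta>0$ and $1-\|W\|_\infty\ge\max\{2\beta,4\gamma\Delta\}$.
\end{asm}

Setting $\rho=0$ gives the model of \cite{mah}, whose Assumption 1 then implies ours whenever $\gamma>0$. The next theorem is proved in Appendix B by the contraction argument of \cite{mba,mah}.

\begin{thm}\label{thm:conv}
The dynamics \eqref{dyn} converge to a steady state $(x^*,y^*)$ that is independent of the initial opinions and continuous in the messages and innate opinions. It satisfies
\begin{equation}\label{steady}
g\le x_i^*\le h,\qquad y_i^*=p_ib+q_ia,\qquad 0<p_i,q_i\le\tfrac12,
\end{equation}
where $p=(I-W)^{-1}\wH$ and $q=(I-W)^{-1}\wG$ are evaluated at the steady state.
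\end{thm}

\section{Problem Formulation}
Hank maximizes, and Georgia minimizes, the cost
\[
J(g,a;h,b)\triangleq c^\top x^*.
\]
This is the objective of \cite{mah}. It assigns no value to beliefs on the side topics. The sources choose simultaneously. A mixed strategy draws one message at random and keeps it for all time. Since the game is zero-sum, its Nash equilibria are the pairs of optimal strategies. We ask:
\begin{description}
\item[Q1:] Does any source lie at equilibrium, and can both do so?
\item[Q2:] Does a pure equilibrium still exist?
\item[Q3:] How is lying related to moderation and to the strength of CB?
\item[Q4:] Can a lie pay when the rival knows it in advance?
\end{description}

Let $\sh=\sum_i c_is_i$ and $\chi=\sum_i c_id_is_i$, as in \cite{mah}, and put
\[
\st=\frac{\sh-\chi}{1-\lambda},\qquad B=\frac{\beta}{1-\lambda},\qquad \Gamma=\frac{\gamma}{1-\lambda}.
\]
Assumption~\ref{asm} gives
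\begin{equation}\label{bounds}
\Gamma\Delta\le B\le\tfrac12,\qquad \Gamma\Delta\le\tfrac14,\qquad \Gamma\rho\le\tfrac18.
\end{equation}
For real $G,H$ with $H-G\le\Delta$, define $N(G,H)=1-\Gamma(H-G)\ge\frac34$ and
\begin{gather}
f(G,H)=\frac{\st+(B-\Gamma H)(H-\sh)+(B+\Gamma G)(G-\sh)}{N(G,H)},\label{f}\\
P(G,H)=B-\Gamma\big(H-f(G,H)\big),\qquad Q(G,H)=B-\Gamma\big(f(G,H)-G\big).\notag
\end{gather}
The two effects of a lie are visible in the following identity, proved in Appendix B.

\begin{cor}\label{cor:cost}
For all messages,
\begin{equation}\label{cost}
J(g,a;h,b)=f(g,h)+\frac{\Gamma}{N(g,h)}\sum_i c_i\Big[(s_i-g)\|y_i^*-a\|-(h-s_i)\|y_i^*-b\|\Big].
\end{equation}
\end{cor}

In particular, $f$ restricted to $[0,\slo]\times[\shi,1]$ is the cost of the one-topic game. Its unique saddle point $(g^\circ,h^\circ)$ is computed in \cite[Theorem 3]{mah}. We write $V^\circ$, $P^\circ$ and $Q^\circ$ for the values of $f$, $P$ and $Q$ at that point. As Lemma~\ref{lem:id} shows, $P^\circ$ and $Q^\circ$ are the total influences $c^\top p$ and $c^\top q$ of the two sources there.

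\section{Nash Equilibrium}
\subsection{Structure and Uniqueness}
On the rectangle $\mathbb D\triangleq[-\rho,\slo]\times[\shi,1+\rho]$, define
\[
F(G,H)\triangleq f(G,H)-(H-1)_+P(G,H)+(-G)_+Q(G,H).
\]
Thus a source may go beyond the end of $[0,1]$, but it pays the overshoot multiplied by its influence. Our main result is proved in Appendix C.

\begin{thm}\label{thm:ne}
The function $F$ has a unique saddle point $(G^*,H^*)$ on $\mathbb D$, and the game $J$ has value $V=F(G^*,H^*)$. Exactly one of the following holds.
\begin{enumerate}
\item $G^*\ge0$ and $H^*\le1$. The only equilibrium is the truthful pair $(g^\circ,0)$, $(h^\circ,0)$.
\item $G^*\ge0$ and $H^*=1+t^*>1$. Georgia's only optimal strategy is the truthful message $(G^*,0)$. It is optimal for Hank to play $(1,t^*\e)$ and $(1,-t^*\e)$ with probability $\frac12$ each. Every optimal strategy of Hank has $h=1$ and $\|b\|=t^*$ almost surely, and none is pure.
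\item $G^*=-t^*<0$ and $H^*\le1$. The roles in 2) are exchanged: Hank plays $(H^*,0)$, and Georgia randomizes with $g=0$ and $\|a\|=t^*$.
\end{enumerate}
If $m=1$, the Nash equilibrium is unique among all mixed strategies.
\end{thm}

\subsection{When a Source Lies}
The case that occurs can be read off from the one-topic equilibrium. The proof is in Appendix D.

\begin{thm}\label{thm:threshold}
Hank lies at equilibrium if and only if
\begin{equation}\label{lieH}
h^\circ-\sh<(h^\circ-g^\circ)P^\circ,
\end{equation}
and Georgia lies if and only if
\begin{equation}\label{lieG}
\sh-g^\circ<(h^\circ-g^\circ)Q^\circ.
\end{equation}
Suppose that \eqref{lieH} holds, and put $g^*=G^*$. Then:
\begin{enumerate}
\item $h^\circ=1$, $\sh>1-B\ge\frac12$ and $V>V^\circ$.
\item $g^*$ minimizes $f(\cdot,1+t^*)$ on $[0,\slo]$. Moreover $g^*\ge g^\circ$, strictly if $0<g^\circ<\slo$.
\item With $N_1=N(g^*,1)$, $P_1=P(g^*,1)$ and $v=\sh-g^*$,
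\begin{equation}\label{tstar}
t^*=\min\left\{\rho,\ \frac1\Gamma\left(N_1-\sqrt{\frac{N_1(1-g^*)(1-P_1-\Gamma v)}{v}}\right)\right\}.
\end{equation}
The public's error on the side topics is $\sum_i c_i\|y_i^*\|=t^*P(g^*,1+t^*)$.
\end{enumerate}
\end{thm}

\begin{rem}
A source that moderates never lies. The lie comes from the source that the public favors, and it can only push the rival toward further moderation. Neither $\rho$ nor $m$ appears in \eqref{lieH} or \eqref{lieG}. When either holds, an arbitrarily narrow side topic destroys the pure equilibrium of \cite{mah}.
\end{rem}

\begin{rem}
The lie is caused by competition. Remove Georgia by setting $\wG_i=0$, and let $x$ and $x'$ be the steady states for the messages $(h,0)$ and $(h,b)$. The $i$th entry of $(I-W-\gamma\,\mathrm{diag}(h-s_j))(x'-x)$ is $-\gamma(h-s_i)\|y_i^*-b\|\le0$. This matrix has a nonnegative inverse, so $x'\le x$. Hence a monopolist gains nothing by lying.
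\end{rem}

\section{Impact of CB, Innate Opinions and Topology}
\subsection{Weak CB}
Moderation disappears when CB is weak, but lying does not. The following is proved in Appendix D.

\begin{cor}\label{cor:weak}
If $B\le\sh\le1-B$, neither source lies. If $\sh>1-B$ and $2\Gamma\Delta\le\sh+B-1$, then $g^*=0$ and Hank tells a lie of the largest admissible size, $t^*=\rho$. The public's error is then at least $B\rho/2$, and it tends to $B\rho$ as $\gamma\downarrow0$. The case $\sh<B$ is symmetric.
\end{cor}

\begin{rem}
Since $B=\beta/(1-\lambda)$, stronger social ties shrink the interval $[B,1-B]$. At $B=\frac12$, every public with $\sh\ne\frac12$ is lied to once $\gamma$ is small enough. By \eqref{cost}, the liar's gain is only $O(\gamma)$, while the public's error stays bounded away from zero. This limit relies on lies having no direct cost.
\end{rem}

\subsection{Lies That Are Seen in Advance}
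If Hank speaks first and Georgia replies, Hank obtains
\[
\underline V\triangleq\max_{(h,b)}\min_{(g,a)}J(g,a;h,b).
\]
Georgia can now defend herself by repeating the part of the lie that the public believes. This defense is incomplete when different individuals believe different amounts. The proof of the next theorem is in Appendix E.

\begin{thm}\label{thm:announce}
Under \eqref{lieH}, $V^\circ\le\underline V<V$. Moreover:
\begin{enumerate}
\item If \eqref{lieH} holds, the network is regular and all $s_i$ are equal, then $\underline V=V^\circ$.
\item If the network is irregular and $c>0$, then $\underline V>V^\circ$ for all innate opinions $s$ sufficiently close to $\mathbf 1$.
\end{enumerate}
\end{thm}

Thus, for $s=\mathbf 1$ and $c>0$, a lie that is seen in advance pays if and only if the network is irregular.

\subsection{Other Bias Functions}
The exact solution uses the form of \eqref{weights} and the unanimity on the side topics. The occurrence of lies needs neither, as we prove in Appendix F.

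\begin{thm}\label{thm:robust}
Let $1\le\theta<\infty$, and let $\phi:[0,\Delta]\to(0,\beta]$ be strictly decreasing and $\gamma$-Lipschitz. Replace each weight in \eqref{weights} by $\phi$ of the $l_\theta$ distance between $(x_i,y_i)$ and the message. Add a term $\alpha_i(k)\sigma_i$ to \eqref{dyny}, where $\sigma_i\in\mathbb Y$. There are $\delta,\varepsilon>0$ such that, if $1-s_i+\|\sigma_i\|\le\varepsilon$ for all $i$, then every Nash equilibrium satisfies $\mathbb E[\|a\|+\|b\|]\ge\delta$.
\end{thm}

\section{Numerical Results}
\subsection{One Individual}
Let $n=1$, $W=0$, $s_1=1$, $\beta=\rho=\frac12$ and $\gamma=\frac18$. Truthful play gives $V^\circ=\frac47\approx0.571$. By Corollary~\ref{cor:weak}, $(G^*,H^*)=(0,\frac32)$. There $f=\frac{21}{26}$ and $P=\frac{43}{104}$. Hence $V=x_1^*=\frac{125}{208}\approx0.601$ and $\|y_1^*\|=\frac{43}{208}$, as substitution into \eqref{dyn} confirms.

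\subsection{Krackhardt's Advice Network}
For the example in \cite[Section VI-D]{mah}, the reported statistics are $\lambda=0.2369$, $\sh=0.7265$ and $\chi=0.1693$. The weights used there satisfy $\|W\|_\infty\le20/45$. We take $\rho=\frac12$ and evaluate our formulas at these rounded statistics. In each row below, Assumption~\ref{asm} holds, $g^\circ=g^*=0$ and $h^\circ=1$. Condition \eqref{lieH} reads $P^\circ>0.2735$.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$\beta$&$\gamma$&$P^\circ$&size of lie&public's error&$V^\circ$&$V$\\
\midrule
0.20&0.02&0.252&0&0&0.6205&0.6205\\
0.25&0.06&0.297&0.206&0.059&0.6081&0.6083\\
0.25&0.02&0.317&0.500&0.154&0.5901&0.5905\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, the weaker bias produces the larger lie. In both, the public's error far exceeds Hank's gain.

\section{Conclusion}
We have solved the competitive information spread game with irrelevant side topics, for linear CB in the $l_1$ distance under Assumption~\ref{asm}. Beyond an explicit threshold, the favored source lies in a random direction in order to separate the public from its truthful rival. The following problems remain open:
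\begin{itemize}
\item the exact equilibrium when individuals innately disagree on the side topics;
\item the value $\underline V$ for general networks and innate opinions.
\end{itemize}

\section*{Appendix A: Auxiliary Results}
This appendix uses Theorem~\ref{thm:conv}, whose proof is independent of it. We drop the stars on steady states and write
\[
L=h-g,\qquad u_i=h-s_i,\qquad v_i=s_i-g,\qquad u=h-\sh,\qquad v=\sh-g.
\]
These numbers are nonnegative, and $u_i+v_i=u+v=L$. Equation \eqref{f} is equivalent to
\begin{equation}\label{fimp}
f=\st+P\cdot(H-\sh)+Q\cdot(G-\sh).
\end{equation}
With $f,P,Q$ evaluated at $(G,H)$, define $\Phi(g,h;G,H)=\st+Pu-Qv$. Then
\begin{align}
\Phi&=\st+(B-\Gamma H)u-(B+\Gamma G)v+\Gamma Lf\label{phi1}\\
&=f-(H-h)P+(g-G)Q.\label{phi2}
\end{align}
In particular, $F(G,H)=\Phi(G_+,\min\{H,1\};G,H)$.

Three symmetries follow from \eqref{dyn} and the uniqueness of the steady state.
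\begin{itemize}
\item[(S1)] Replacing $(a,b)$ by $(-a,-b)$ does not change $J$.
\item[(S2)] If $a=\tau e$ and $b=te$ with $\|e\|=1$, then $J$, $p$ and $q$ do not depend on $e$.
\item[(S3)] The reflection $x\mapsto1-x$ exchanges the two sources. It sends $(G,H)$ to $(1-H,1-G)$, and the values $J,F$ to $1-J,1-F$.
\end{itemize}

\begin{lem}\label{lem:id}
Let $b=t\e$ with $t\ge0$, and let $\tau$ be the first coordinate of $a$. Put $G=g+\tau$, $H=h+t$, $r=\|a\|-|\tau|$ and
\[
\xi_i=2(y_{i1}-t)_++q_ir,\qquad \eta_i=2(\tau-y_{i1})_++(1-q_i)r.
\]
Then
\begin{equation}\label{id}
J=\Phi(g,h;G,H)+\frac{\Gamma}{N(G,H)}\sum_i c_i\Big[(1-\Gamma t)v_i\eta_i-(u_i+\Gamma tv_i)\xi_i-\Gamma\tau u_i(\xi_i+\eta_i)\Big].
\end{equation}
If $r=0$ and $\tau\le y_{i1}\le t$ for all $i$, then $J=\Phi$, and at $(G,H)$ we have $f=\sum_i c_i(x_i+y_{i1})$, $P=c^\top p$ and $Q=c^\top q$. This applies whenever $r=0$ and $\tau\le0$.
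\end{lem}
\begin{IEEEproof}
By \eqref{steady}, $\|y_i-b\|=t-y_{i1}+\xi_i$ and $\|y_i-a\|=y_{i1}-\tau+\eta_i$. With $z_i=x_i+y_{i1}$, the weights are
\[
\wH_i=\beta-\gamma(H-z_i)-\gamma\xi_i,\qquad \wG_i=\beta-\gamma(z_i-G)-\gamma\eta_i.
\]
The steady-state equations give
\begin{align}
x_i&=(1-d_i)s_i+(Wx)_i+\wH_iu_i-\wG_iv_i,\label{xeq}\\
z_i&=(1-d_i)s_i+(Wz)_i+\wH_i(u_i+t)-\wG_i(v_i-\tau).\notag
\end{align}
Through the weights, $z_i$ enters these equations with coefficients $\gamma L$ and $\gamma(H-G)$, which do not depend on $i$. Multiply by $c_i/(1-\lambda)$ and sum. With $Z=c^\top z$, we obtain
\begin{align*}
J&=\Phi+\Gamma L(Z-f)+\Gamma\sum_i c_i(v_i\eta_i-u_i\xi_i),\\
N\cdot(Z-f)&=\Gamma\sum_i c_i\big[(v_i-\tau)\eta_i-(u_i+t)\xi_i\big].
\end{align*}
Eliminating $Z-f$ gives \eqref{id}, because $N+\Gamma L=1-\Gamma t+\Gamma\tau$ and $L=u_i+v_i$.

Under the additional hypotheses, $\xi=\eta=0$. Then $Z=f$ and $c^\top p=c^\top\wH/(1-\lambda)=P$, and likewise $c^\top q=Q$. If $\tau\le0$, then $y_{i1}=p_it+q_i\tau\in[\tau,t]$.
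\end{IEEEproof}

\begin{lem}\label{lem:f}
On $\mathbb D$ we have $G\le f\le H$ and $0<P,Q\le B$. Moreover, $f_G,f_H<1$, $f_{GG}>0>f_{HH}$, and
\begin{gather}
Nf_G=Q-\Gamma(\sh-G),\qquad Nf_H=P-\Gamma(H-\sh),\label{first}\\
N(f_G+f_H)=2\big(B-\Gamma(H-G)\big).\label{sum}
\end{gather}
Whenever $H-G-\tau\le\Delta$,
\begin{equation}\label{taylor}
f(G+\tau,H)=f+\tau f_G+\frac{(1-f_G)\Gamma\tau^2}{N+\Gamma\tau}.
\end{equation}
\end{lem}
\begin{IEEEproof}
For the first claim, apply Lemma~\ref{lem:id} with $g=G_+$, $h=\min\{H,1\}$, $a=(G-g)\e$ and $b=(H-h)\e$. Differentiating \eqref{fimp} gives \eqref{first}, and hence \eqref{sum} and $f_G,f_H\le B/N\le\frac23$. Differentiating again gives
\begin{equation}\label{second}
Nf_{GG}=2\Gamma(1-f_G),\qquad Nf_{HH}=-2\Gamma(1-f_H).
\end{equation}
Finally, $Nf$ is quadratic in $G$ with leading coefficient $\Gamma$. Its value at $G+\tau$ is therefore $Nf+\tau(\Gamma f+Nf_G)+\Gamma\tau^2$, which gives \eqref{taylor}.
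\end{IEEEproof}

\begin{lem}\label{lem:saddle}
$F$ is convex in $G$ and concave in $H$, and it has a unique saddle point $(G^*,H^*)$. Each coordinate is the unique best response to the other. Also $G^*<1$, and the inequalities $G^*<0$ and $H^*>1$ do not both hold.
\end{lem}
\begin{IEEEproof}
Put $g=G_+$ and $h=\min\{H,1\}$. By \eqref{phi1} and \eqref{phi2},
\begin{equation}\label{Fder}
F_H=\begin{cases}(1-\Gamma(g-G))f_H,&H<1,\\ \Gamma(Lf_H-u),&H>1,\end{cases}
\qquad
F_G=\begin{cases}(1-\Gamma(H-h))f_G,&G>0,\\ \Gamma(Lf_G-v),&G<0.\end{cases}
\end{equation}
By the definition of $F$, $F_H$ jumps down by $P$ at $H=1$, and $F_G$ jumps up by $Q$ at $G=0$. Hence $F$ is concave in $H$, strictly unless $G=1$. It is convex in $G$, strictly unless $H=0$. A continuous convex--concave function on a compact rectangle has a saddle point \cite{sion}.

The value $G=1$ is available only if $s=\mathbf 1$. In that case $F(1,H)=1>1-Q(0,H)=F(0,H)$. So $G^*<1$, and symmetrically $H^*>0$. The best responses are therefore unique. Since saddle points are interchangeable, so is the saddle point.

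If $G^*<0$ and $H^*>1$, then $L=1$, and optimality in \eqref{Fder} gives $f_G\ge v$ and $f_H\ge u$. Thus $f_G+f_H\ge1$. But \eqref{sum} and $2B\le1$ give $f_G+f_H<1$.
\end{IEEEproof}

We record two consequences of \eqref{first}. At $G=g$ and $H=h+t$,
\begin{equation}\label{margins}
N(Lf_H-u)=LP-u-\Gamma tv,\qquad N(v-Lf_G)=(1-\Gamma t)v-LQ.
\end{equation}

\section*{Appendix B: Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:cost}}
By Assumption~\ref{asm}, $\wH_i,\wG_i\in[0,\beta]$ and $\alpha_i\ge0$. Each update is thus a convex combination, and it preserves both $([0,1]\times\mathbb Y)^n$ and $([g,h]\times\mathbb Y)^n$. Eliminate $\alpha_i$ and use the norm $\max_i(|x_i|+\|y_i\|)$. The update has Lipschitz constant at most
\[
\|W\|_\infty+\gamma\max_i\big(u_i+\|b\|+v_i+\|a\|\big)\le\|W\|_\infty+\gamma\Delta<1.
\]
The uniform contraction principle gives convergence, continuity and $g\le x_i\le h$.

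Solving \eqref{dyny} gives $y_i=p_ib+q_ia$, with $0\le p_i,q_i\le\beta/(1-\|W\|_\infty)\le\frac12$. Hence $\|y_i-b\|\le\frac32\rho<2\rho$, so $p_i\ge\wH_i>0$. Likewise $q_i>0$.

For the corollary, substitute \eqref{weights} into \eqref{xeq}. Since $g\le x_i\le h$, the weights contribute $x_i$ with coefficient $\gamma(u_i+v_i)=\gamma L$. Multiplying by $c_i/(1-\lambda)$, summing and solving for $J$ gives \eqref{cost}.

\section*{Appendix C: Proof of Theorem~\ref{thm:ne}}
By Lemma~\ref{lem:saddle}, exactly one of the three sign patterns occurs. By (S3), we may assume that $g^*\triangleq G^*\ge0$. Put $V=F(G^*,H^*)$.

Consider any message $(h,b)$ and let $H=h+\|b\|$, so that $\|b\|\ge(H-1)_+$. By (S2), Lemma~\ref{lem:id} and \eqref{phi2}, for every $g$,
\begin{equation}\label{hank}
J(g,0;h,b)=f(g,H)-\|b\|P(g,H)\le F(g,H).
\end{equation}
Hence $J(g^*,0;h,b)\le V$. Since $P>0$, equality holds exactly when
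\begin{equation}\label{hankbr}
h=\min\{H^*,1\},\qquad \|b\|=(H^*-1)_+.
\end{equation}

\subsection*{Case A: $H^*\le1$}
The point $(G^*,H^*)$ is a saddle point of $f$ on $[0,\slo]\times[\shi,1]$, so it equals $(g^\circ,h^\circ)$. By \eqref{hankbr} and its reflection, each truthful message is the unique best response to the other. Every optimal strategy is a best response to every optimal strategy of the opponent, so there is no other equilibrium.

\subsection*{Case B: $H^*>1$}
Write $H=H^*=1+t$ and fix $h=1$, so that $u=1-\sh$. Against Hank's proposed strategy, the message $(g,a)$ yields, by (S1),
\[
\bar J(g,a)=\tfrac12\big[J(g,a;1,t\e)+J(g,-a;1,t\e)\big].
\]
We show that $\bar J(g,a)>V$ unless $(g,a)=(g^*,0)$. All deviations will be controlled by the single quantity
\[
\nu(g)\triangleq(1-2\Gamma t)v-u,\qquad v=\sh-g.
\]
By \eqref{margins} and $Q\le\frac12$, at the point $(g,H)$,
\begin{equation}\label{mu}
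N(v-Lf_G)\ge(1-\Gamma t)v-\tfrac12(u+v)=\tfrac12\nu(g).
\end{equation}

\emph{Step 1: $\nu(g^*)>0$ and $u\le B$.}
Since $H>1$ maximizes $F(g^*,\cdot)$, \eqref{Fder} and \eqref{margins} give $u\le LP-\Gamma tv$ at $(g^*,H)$. In particular, $u\le B$. Lemma~\ref{lem:id} gives $f\le1+t/2<H$, so $P<\frac12$. As $L=1-g^*>0$, we get $2u<u+v-2\Gamma tv$, which is $\nu(g^*)>0$.

\emph{Step 2: a bound for every deviation.}
We claim that
\begin{equation}\label{key}
\bar J(g,a)\ge F(g,H)+K\nu(g)
\end{equation}
for some $K=K(g,a)\in[0,\Gamma\rho]$ that is positive when $a\ne0$.

Since $\bar J$ is even in $a$, assume that the first coordinate $\tau$ of $a$ is nonnegative. Put $r=\|a\|-\tau$, $\kappa=(\tau-t)_++r/2$ and $N=N(g,H)$. We apply Lemma~\ref{lem:id} twice.

For the message $a$, \eqref{steady} gives $0\le y_{i1}\le(t+\tau)/2$ and $q_i\le\frac12$. Hence $\xi_i\le\kappa\le\eta_i$. Also $\xi_i+\eta_i\le2\tau+r$. This is clear if $y_{i1}\le t$; otherwise $t<y_{i1}<\tau$, and the sum is $2(\tau-t)+r$. For the message $-a$, we have $-\tau\le y_{i1}\le t$. Hence $\xi_i\le r/2\le\eta_i$ and $\xi_i+\eta_i=r$. Therefore
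\begin{align*}
J(g,a;1,t\e)&\ge\Phi(g,1;g+\tau,H)+\frac{\Gamma}{N+\Gamma\tau}\big[\kappa\,\nu(g)-\Gamma\tau u(2\tau+r)\big],\\
J(g,-a;1,t\e)&\ge\Phi(g,1;g-\tau,H)+\frac{\Gamma}{N-\Gamma\tau}\big[\tfrac r2\,\nu(g)+\Gamma\tau ur\big].
\end{align*}
By \eqref{phi1} and \eqref{taylor}, the average of the two values of $\Phi$ is at least
\[
F(g,H)+\frac{\Gamma^2\tau^2L(1-f_G)}{N+\Gamma\tau}.
\]
The two terms containing $\tau ur$ have a nonnegative sum. Since $L(1-f_G)-u=v-Lf_G$, averaging gives
\[
\bar J(g,a)\ge F(g,H)+\frac{\Gamma^2\tau^2(v-Lf_G)}{N+\Gamma\tau}+\frac\Gamma2\left[\frac{\kappa}{N+\Gamma\tau}+\frac{r/2}{N-\Gamma\tau}\right]\nu(g).
\]
By \eqref{mu}, inequality \eqref{key} holds with
\[
K=\frac\Gamma2\left[\frac{\Gamma\tau^2}{N(N+\Gamma\tau)}+\frac{\kappa}{N+\Gamma\tau}+\frac{r/2}{N-\Gamma\tau}\right].
\]
This is positive for $a\neq0$. By \eqref{bounds}, $N-\Gamma\tau\ge\frac34$ and $\Gamma\tau/N\le\frac16$. Since $\kappa+r/2\le\tau+r\le\rho$, we have $K\le\frac23\Gamma(\rho/6+\rho)\le\Gamma\rho$.

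\emph{Step 3: Georgia's best response.}
If $\nu(g)>0$, then \eqref{key} gives $\bar J(g,a)\ge V$, with equality only at $(g^*,0)$.

Suppose that $\nu(g)\le0$. By Step 1, there is $g_0\in(g^*,g]$ with $\nu(g_0)=0$, and $\nu(g)\ge-(g-g_0)$. Put $v_0=\sh-g_0$. Then $v_0=u/(1-2\Gamma t)\le\frac43B$, so $u+2v_0\le4B$. By \eqref{bounds},
\[
B\ge\Gamma\Delta\max\{1,4B\}\ge4B\Gamma+2\Gamma\rho.
\]
Using \eqref{first} and $f\le H$, we find at $(g_0,H)$ that
\[
Nf_G=B-\Gamma(f-g_0)-\Gamma v_0\ge B-\Gamma(t+u+2v_0)\ge\Gamma\rho.
\]
Since $N\le1-\Gamma t$, \eqref{Fder} gives $F_G(g_0,H)\ge\Gamma\rho$. By convexity and \eqref{key},
\[
\bar J(g,a)\ge F(g_0,H)+(\Gamma\rho-K)(g-g_0)\ge F(g_0,H)>V.
\]

Thus $(g^*,0)$ is the unique best response to Hank's proposed strategy. By \eqref{hankbr}, the pair is an equilibrium with value $V$. It follows that Georgia's optimal strategy is unique, and that every optimal strategy of Hank satisfies \eqref{hankbr} almost surely.

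\emph{Step 4: Hank must randomize.}
Let $\|e\|=1$, and let Hank play $(1,te)$ with probability $\pi>\frac12$ and $(1,-te)$ otherwise. Let Georgia play $(g^*,\tau e)$. By (S2), we may take $e=\e$. Against $t\e$ and at $\tau=0$, we have $0<y_{i1}=p_it<t$. By continuity, $\tau<y_{i1}<t$ for all small $|\tau|$, so $J=\Phi(g^*,1;g^*+\tau,H)$ by Lemma~\ref{lem:id}. By (S1) and \eqref{phi1}, the expected cost has derivative
\[
-(2\pi-1)\Gamma(v-Lf_G)
\]
at $\tau=0$. This is negative by \eqref{mu} and Step 1, so Hank's strategy is not optimal. Taking $\pi=1$ excludes pure strategies. For $m=1$, only the equal mixture remains.

\section*{Appendix D: Proofs of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:weak}}
By \eqref{margins} with $t=0$, conditions \eqref{lieH} and \eqref{lieG} say that $Lf_H>u$ and $Lf_G>v$, respectively, at $(g^\circ,h^\circ)$. They cannot both hold, since $P+Q\le1$.

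If \eqref{lieH} fails, then $h^\circ$ maximizes the concave function $F(g^\circ,\cdot)$. Indeed, it is a local maximizer when $h^\circ<1$. When $h^\circ=1$, it is a maximizer on $[\shi,1]$, and the right derivative is nonpositive by \eqref{Fder}. Symmetrically, if \eqref{lieG} fails, then $g^\circ$ minimizes $F(\cdot,h^\circ)$. If both fail, $(g^\circ,h^\circ)$ is therefore the saddle point of $F$, and nobody lies.

Now assume \eqref{lieH}. Then $f_H(g^\circ,h^\circ)>0$, so $h^\circ=1$, and $F(g^\circ,\cdot)$ has a positive right derivative at $1$. Since \eqref{lieG} fails, $g^\circ$ minimizes $F(\cdot,1)$. If $H^*\le1$, then
\[
V\le F(g^\circ,H^*)\le F(g^\circ,1)\le F(G^*,1)\le V.
\]
Uniqueness of best responses forces $(G^*,H^*)=(g^\circ,1)$, which contradicts the positive derivative. So Hank lies. Symmetrically, \eqref{lieG} makes Georgia lie. At most one source lies, so both equivalences follow.

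\emph{Part 1.} We have $1-\sh<LP^\circ\le B$ and $V>F(G^*,1)\ge F(g^\circ,1)=V^\circ$.

\emph{Part 2.} The first claim follows from \eqref{Fder}. There is nothing more to prove if $g^\circ=0$. If $g^\circ>0$, then $f_G(g^\circ,1)\le0$. By \eqref{first} and \eqref{sum}, at $G=g^\circ$,
\[
\partial_H(N^2f_G)=-2\Gamma\big(B-\Gamma(H-g^\circ)\big)<0,
\]
an identity also used in \cite{mah}. Hence $f_G(g^\circ,H^*)<0$, and convexity gives the comparison.

\emph{Part 3.} Fix $G=g^*$. By \eqref{second}, $C\triangleq N^2(1-f_H)$ does not depend on $H$. Evaluating at $H=1$ gives $C=N_1(1-P_1-\Gamma v)$. For $t>0$, \eqref{Fder} becomes
\[
F_H(g^*,1+t)=\Gamma\left(v-\frac{LC}{(N_1-\Gamma t)^2}\right).
\]
Here $v>0$ because $\nu(g^*)>0$. Since $t^*>0$, this gives \eqref{tstar}. The error is $t^*c^\top p=t^*P$ by (S2) and Lemma~\ref{lem:id}.

\emph{Corollary~\ref{cor:weak}.} The first claim follows from Part 1 and (S3). For the second, note that $2\Gamma\Delta\le B$. At the point $(0,1+\rho)$, \eqref{first} and \eqref{margins} give
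\[
Nf_G\ge B-2\Gamma\Delta\ge0,\qquad N(Lf_H-u)\ge B-\Gamma\Delta-(1-\sh)>0.
\]
Step 1 of Appendix C uses only the second inequality and $L>0$, so it gives $\nu(0)>0$. By \eqref{mu} and \eqref{Fder}, $F(\cdot,1+\rho)$ has a negative left derivative at $0$. Its right derivative, if $\slo>0$, is nonnegative. Hence $(0,1+\rho)$ is the saddle point. The error is $\rho P$, where $B/2\le B-\Gamma\Delta\le P\le B$.

\section*{Appendix E: Proof of Theorem~\ref{thm:announce}}
Assume \eqref{lieH}. By the reflection of \eqref{hank} and Appendix D,
\[
J(g,a;1,0)\ge F(g-\|a\|,1)\ge V^\circ.
\]
So $\underline V\ge V^\circ$. The maximum defining $\underline V$ is attained, and Hank has no optimal pure strategy. Hence $\underline V<V$.

\emph{Part 1.} The update preserves the states in which all individuals agree, so they all have the same steady state. Given $(h,b)$, let Georgia play $(g^\circ,\zeta b)$ with $\zeta\in[0,1]$. Then $y_i=(p_1+q_1\zeta)b$. The coefficient is a continuous function of $\zeta$ with values in $[0,1]$, so it has a fixed point. There $y_i=a$ for all $i$, and \eqref{cost} gives $J\le f(g^\circ,h)\le V^\circ$.

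\emph{Part 2.} Both $\underline V$ and $V^\circ$ are continuous in $s$, since the cost and the compact strategy sets are. It therefore suffices to treat $s=\mathbf 1$. Then $h=1$, and $g^\circ<1$ because $f(0,1)<1=f(1,1)$. By \eqref{cost} and $c>0$, we have $J\ge V^\circ$, with equality only if $g=g^\circ$ and $y_i=a$ for all $i$.

Let $b=t\e$ with $0<t\le\rho$, and suppose that some reply achieves equality. By \eqref{steady}, $a=\zeta b$ for some $\zeta\in(0,1]$. Equation \eqref{xeq} becomes
\[
x_i=1-d_i+(Wx)_i-(1-g^\circ)\big(\beta-\gamma(x_i-g^\circ)\big).
\]
This linear system is nonsingular, so $x$ does not depend on $t$ or $\zeta$. Equation \eqref{dyny} becomes
\begin{equation}\label{match}
\zeta\big(1-d_i-\beta+\gamma(x_i-g^\circ)\big)=\beta-\gamma(1-x_i)-\gamma(1-\zeta)t.
\end{equation}
Choose $i,j$ with $d_i\ne d_j$. Subtracting their equations gives
\[
\zeta(d_j-d_i)=(1-\zeta)\gamma(x_i-x_j).
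\]
This excludes $\zeta=1$ and determines $\zeta$ independently of $t$. Then \eqref{match} determines $t$. For every other $t\in(0,\rho]$, all replies give $J>V^\circ$. By compactness, so does the best reply.

\section*{Appendix F: Proof of Theorem~\ref{thm:robust}}
The $l_\theta$ norm is at most the $l_1$ norm. The argument of Appendix B therefore gives a contraction with constant $\|W\|_\infty+2\gamma\Delta<1$. So $J$ is jointly continuous in the messages and in $(s,\sigma)$.

First let $s=\mathbf 1$ and $\sigma=0$, so that $h=1$. Suppose that an equilibrium has $a=b=0$ almost surely. For $g<1$, the truthful steady state $x$ is the fixed point of the order-preserving contraction
\[
T_i(x)=1-d_i+(Wx)_i-(1-g)\phi(x_i-g)
\]
on $[g,1]^n$, and $c^\top x<1$. For $g=1$ and $a=0$, the cost is $1$ for every $b$. Hence Georgia plays $g<1$ almost surely.

Let Hank switch to any $b\ne0$, and let $(x',y')$ be the new steady state. Since $\phi>0$, every $y'_i$ is nonzero. Since $\phi$ is strictly decreasing and $\theta<\infty$, we have $x'>T(x')$ in every coordinate. Thus
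\[
x'>T(x')\ge T^2(x')\ge\cdots\to x.
\]
The deviation is profitable, which is a contradiction.

If the theorem were false, there would be innate opinions tending to $(\mathbf 1,0)$ and corresponding equilibria with $\mathbb E[\|a\|+\|b\|]\to0$. Write $g=\slo g'$ and $h=1-(1-\shi)h'$ with $g',h'\in[0,1]$, so that the strategy sets are fixed and compact. The costs then converge uniformly, and a subsequence of the equilibria converges weakly. Its limit is a truthful equilibrium for $s=\mathbf 1$ and $\sigma=0$, which we have excluded.

\end{document}
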